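# Nonconvergence of Multilayer BP Neural Networks with Momentum Term and Bounded Output Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether bounded output weights guarantee that back-propagation (BP) converges once its constant learning rate is small enough. This is known for one hidden layer and has been asserted for two. We show that it is false for two. We construct a training set and an open set of initial weights for which the output weights stay in a fixed ball, while the gradient fails to tend to zero for all but countably many small learning rates. For the arctangent activation, the gradient almost surely returns infinitely often to size at least \(c\eta^{-1/4}\), a bound that grows as the learning rate \(\eta\) is reduced.

## 1. Introduction

Convergence theorems for the BP algorithm usually state that the gradient of the error tends to zero if the learning rate is small. This property is called weak convergence. For an adaptive momentum coefficient, it was proved in [1] for networks without hidden layers and in [2] for one hidden layer. In the latter case only the output weights need to be bounded, so hidden neurons are allowed to saturate. Xu and Xie [3] state the same result for two hidden layers, again assuming a bound on the output weights only. Their proof, however, also uses a bound on the weights between the hidden layers. It is natural to ask whether that second bound can be avoided.

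Several related results are known. Kranz et al. [4] describe gradient flows of such networks without any boundedness assumption, and name control of the Hessian as the obstacle for gradient descent. Patel and Berahas [5] construct artificial objectives on which diminishing steps leave a nonvanishing gradient. Nonconvergence for large learning rates is proved in [6]. Cycles for logistic regression are constructed in [7], but for a fixed training set they disappear when the learning rate is small.

The mechanism we use is the growth of curvature up to the stability threshold, observed by Cohen et al. [8], together with the feedback from oscillations studied by Damian et al. [9]. Liu et al. [10] prove both effects for a linear network with one relevant and one irrelevant input, and our inputs are divided in the same way. In their example the learning rate is bounded below and training converges. We know of no earlier sigmoid network in which weak convergence fails for arbitrarily small learning rates while the data, the initial weights and the bound on the output weights remain fixed.

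In this paper, we give such networks. For the algorithm of [3], the activation is an arbitrarily small uniform perturbation of the arctangent. For standard BP, and for momentum with one coefficient per weight, the usual odd sigmoids work unchanged. Section 2 describes the algorithm and states the results. Section 3 contains the proofs.

## 2. Momentum BP Algorithm and Its Nonconvergence

As in [3], the network has layers of \(l,m,n\) and \(1\) neurons and no biases. Its weights are \(\theta=(w,V,U)\), with \(w\in\mathbb R^n\), \(V\in\mathbb R^{n\times m}\) and \(U\in\mathbb R^{m\times l}\). Let \(G\) apply the activation \(g\) to each coordinate. A finite training set \((\xi^j,O^j)\), in which samples may be repeated, gives the error

\[
E(\theta)=\frac12\sum_j\Big[O^j-g\big(w\cdot G(VG(U\xi^j))\big)\Big]^2. \tag{1}
\]

Divide the weights into blocks \(\theta_I\), and write \(E_I\) for the corresponding partial gradients. Put \(\Delta\theta^k=\theta^k-\theta^{k-1}\). We start from rest, \(\theta^0=\theta^1\), and iterate

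\[
\Delta\theta_I^{k+1}=-\eta E_I(\theta^k)+s\eta\,\|E_I(\theta^k)\|\,\frac{\Delta\theta_I^k}{\|\Delta\theta_I^k\|}. \tag{2}
\]

Here \(0\le s<1\), and the last term is zero when \(\Delta\theta_I^k=0\). The blocks of the *neuronwise* algorithm are \(w\) and the rows of \(V\) and \(U\). This is the algorithm of [3], with momentum factor \(\tau=s\eta\). The blocks of the *weightwise* algorithm are single weights. Both reduce to standard BP when \(s=0\).

The first two assumptions below are those of [3].

**(A1)** \(g\), \(g'\) and \(g''\) are bounded on \(\mathbb R\).

**(A2)** The sequence \(\|w^k\|\) is bounded.

**(B)** \(g\) is odd and real analytic, satisfies (A1), and has \(g'>0\). The function \(g/g'\) is not a polynomial. For some \(\alpha>0\), the function \(t^{1+\alpha}g'(t)\) is nonincreasing for large \(t\).

The functions \(\tanh\), \(\arctan\) and \(\operatorname{erf}\) satisfy (B). For \(0<\varepsilon\le1\), we also use

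\[
g_\varepsilon(t)=\int_0^t\left(\frac{\max\{P(x)^2-\varepsilon,0\}}{P(x)^2+\varepsilon}\right)^2\frac{dx}{1+x^2},
\qquad P(x)=\prod_{i\in\{1,3,5,7\}}(x^2-i^2). \tag{3}
\]

This is an odd nondecreasing \(C^2\) function with eight short plateaus. It satisfies (A1). By dominated convergence, \(g_\varepsilon\to\arctan\) uniformly as \(\varepsilon\to0\).

**Remark 2.1.** Theorem 1.1 of [3] asserts that (A1) and (A2) imply \(\nabla E(\theta^k)\to0\) for all \(\eta\) below a positive threshold. We allow this threshold to depend on \(g\), \(s\), the training set, the initial weights and the bound in (A2).

With one hidden layer such a threshold exists. Indeed, a bound on \(w\) gives a bound \(L\) on the Hessian, and hence

\[
E(\theta^{k+1})\le E(\theta^k)-\eta\big[1-s-\tfrac12\eta L(1+s)^2\big]\|\nabla E(\theta^k)\|^2 .
\]

With two hidden layers the same argument works if \(V^k\) is also bounded independently of \(\eta\). That bound is used in Remark 1.1 and Lemma 3.2 of [3]. Our first theorem shows that it cannot be omitted.

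In the three theorems, \((l,m,n)=(2,1,2)\) and \(s_0\in(0,1)\) is arbitrary.

**Theorem 2.1.** Let \(g=g_\varepsilon\). There are a training set with outputs in the range of \(g\), a nonempty open set \(\Theta\subset\mathbb R^6\), and constants \(\eta_0,c>0\) with the following property. For every \(\theta^1\in\Theta\) and \(s\in[0,s_0]\), the neuronwise algorithm satisfies

\[
\|w^k\|\le2\qquad\text{for all }k\text{ and all }\eta\in(0,\eta_0), \tag{4}
\]

and, for all but countably many \(\eta\in(0,\eta_0)\),

\[
\limsup_{k\to\infty}\|E_U(\theta^k)\|\ge c. \tag{5}
\]

**Theorem 2.2.** Let \(g\) satisfy (B). Then the statement of Theorem 2.1 holds for the weightwise algorithm, with (5) replaced by

\[
\limsup_{k\to\infty}\|E_U(\theta^k)\|^2\ge c\min_{1\le t\le C_*/\sqrt\eta}t^3g'(t)>0, \tag{6}
\]

where \(C_*\) is independent of \(\eta\).

For \(\tanh\), the right side of (6) is at least \(ce^{-2C_*/\sqrt\eta}\). For \(\arctan\) it is a positive constant, and more is true.

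**Theorem 2.3.** Let \(g=\arctan\). The example of Theorem 2.2 can be chosen so that, for every \(\eta\in(0,\eta_0)\), every \(s\in[0,s_0]\) and almost every \(\theta^1\in\Theta\),

\[
\limsup_{k\to\infty}\|E_U(\theta^k)\|\ge c\,\eta^{-1/4}. \tag{7}
\]

**Corollary 2.4.** (a) Consider the logistic activation and \((l,m,n)=(2,2,4)\). There are a training set and initial weights for which standard BP has \(\|w^k\|\le6\) for all small \(\eta\), but \(\nabla E(\theta^k)\not\to0\) for all but countably many of them.

(b) For \(g=\tanh\), Theorem 2.2 remains true when any number of one-neuron layers are inserted between the two hidden layers. The inserted weights also stay in a fixed bounded set.

## 3. Proof of Theorems

We first fix notation. Write \(U=(p,q)\), \(V=(v,b)^T\) and \(w=(w_1,w_2)\), and set

\[
S(y)=w_1g(vy)+w_2g(by),\qquad \Phi=gg',\qquad g_\infty=\lim_{t\to\infty}g(t).
\]

The letters \(c,C\) denote positive constants that may change from line to line. They do not depend on \(\eta\), \(k\), \(s\in[0,s_0]\), or the weights in the region under consideration.

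### 3.1. Error function decomposition

Our training set contains samples \(((x_j,0),O_j)\), \(j=0,\dots,d\), with \(x_j>0\), each repeated \(N\) times. It also contains the two samples \(((0,1),0)\) and \(((0,2),0)\). Thus \(E=NA+B\), where

\[
A=\frac12\sum_{j=0}^d\big[g(S(y_j))-O_j\big]^2,\qquad y_j=g(px_j),
\]
\[
B=D(q)+D(2q),\qquad D(t)=\tfrac12\,g\big(S(g(t))\big)^2.
\]

In particular, \(E_q=B_q\). The term \(A\) will hold \(w\) in place and push \(v\) upward, so that one neuron imitates the missing bias. The term \(B\) will make \(q\) unstable when \(v\) is large.

We treat two cases together.

*Case 1:* \(g=g_\varepsilon\). Put \(d=3\), \(x_j=2j+1\) and \(z=(w_1,w_2,b)\). Restrict \(p\) to an open interval about \(1\) on which all \(g'(px_j)\) vanish. There the \(y_j\) are constant and \(E_p=0\).

*Case 2:* \(g\) satisfies (B). Put \(d=4\) and \(z=(w_1,w_2,b,p)\).

In both cases \(z\in\mathbb R^d\). Letting \(v\to\infty\) gives

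\[
S_j^\infty(z)=w_1g_\infty+w_2g(by_j),\qquad
A^\infty(z)=\frac12\sum_j\big[g(S_j^\infty(z))-O_j\big]^2.
\]

Call a step *admissible* if

\[
\|\Delta z+\eta E_z\|\le s_0\eta\|E_z\|,\quad
|\Delta v+\eta E_v|\le s_0\eta|E_v|,\quad
|\Delta q+\eta E_q|\le s_0\eta|E_q|, \tag{8}
\]

and, in Case 1, \(\Delta p=0\).

Weightwise steps are admissible in Case 2, directly from (2). Neuronwise steps are admissible in Case 1. Indeed, \(\Delta p^1=0\) and \(E_p=0\) give \(\Delta p^k=0\) by induction, so the block \(U\) updates \(q\) as a single weight.

### 3.2. Useful lemmas

**Lemma 3.1.** We can choose the samples with \(O_j\in g(\mathbb R)\), a closed ball \(Z_0\subset(0,\infty)^d\) with center \(z^*\) on which \(\|w\|\le2\), and \(\bar v\ge8\), such that:

(a) \(\nabla A^\infty(z^*)=0\), the Hessian of \(A^\infty\) is positive definite on \(Z_0\), and \(A_z\to\nabla A^\infty\) uniformly on \(Z_0\) as \(v\to\infty\);

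(b) \(A_v\le-cg'(v)<0\) for \(z\in Z_0\) and \(v\ge\bar v\);

(c) \(g'(S(y))\ge c\) and \(g'(by)\ge c\) for \(z\in Z_0\), \(v\ge\bar v\) and \(|y|\le g_\infty\).

*Proof.* Put \(S_j^*=S_j^\infty(z^*)\) and \(\psi_j=\nabla S_j^\infty(z^*)\). Suppose that the \(\psi_j\) span \(\mathbb R^d\), that \(g'(S_j^*)>0\), and that \(\sum_jr_j\psi_j=0\) for some numbers \(r_j\). Define

\[
O_j=g(S_j^*)-\kappa r_j/g'(S_j^*).
\]

Then

\[
\nabla A^\infty(z^*)=0,\qquad \nabla^2A^\infty(z^*)=\sum_jg'(S_j^*)^2\psi_j\psi_j^T+O(\kappa).
\]

Fix \(\kappa>0\) so small that this matrix is positive definite and \(O_j\in g(\mathbb R)\). As \(v\to\infty\), we have \(g(vy)\to g_\infty\) and \(vg'(vy)\to0\), locally uniformly in \(y>0\). Hence (a) holds for every small ball \(Z_0\). Also,

\[
A_v=w_1\sum_j\rho_j\,y_jg'(vy_j),\qquad \rho_j=\big[g(S(y_j))-O_j\big]g'(S(y_j)), \tag{9}
\]

and \(\rho_j\to\kappa r_j\) as \((z,v)\to(z^*,\infty)\). It remains to make the choices in each case.

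*Case 1.* Take \(z^*=(\beta,\beta,\beta)\), so that

\[
\psi_j=\big(g_\infty,\ g(\beta y_j),\ \beta y_jg'(\beta y_j)\big).
\]

Near zero, \(g'\) is a positive nonconstant rational function. Thus \(g(t)=a_1t+a_it^i+O(t^{i+1})\) for some \(i\ge3\), with \(a_1a_i\ne0\).

Consider the \(4\times4\) matrix with rows \((1/y_j,\psi_j)\). Subtracting its third column from its fourth shows that its determinant is

\[
\beta^{i+1}\Big[g_\infty a_1a_i(i-1)\det\big(y_j^{-1},1,y_j,y_j^i\big)_{j=0}^3+o(1)\Big]\qquad(\beta\to0).
\]

The \(y_j\) are distinct and positive, so the last determinant is nonzero by Descartes' rule of signs. Fix \(\beta\in(0,1/20)\) for which the matrix is invertible. Then the \(\psi_j\) span \(\mathbb R^3\), and we can solve

\[
\sum_jr_j\psi_j=0,\qquad\sum_jr_j/y_j=-1.
\]

Since \(t^2g'(t)\to1\), formula (9) gives \(v^2A_v\to-\kappa\beta\) as \((z,v)\to(z^*,\infty)\). This proves (b). If \(Z_0\subset(0,1/10)^3\), then \(S_j^*\), \(S(y)\) and \(by\) lie in \([-1/2,1/2]\), where \(g'>0\). This proves (c).

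*Case 2.* The analytic function \(h=g/g'\) has at least three nonzero Taylor coefficients at zero. By the Vandermonde determinant, \(h(y)\), \(h(2y)\) and \(h(4y)\) are linearly independent near zero. The functions \(g(x)\) and \(xg'(x)\) are independent, since only the second tends to zero at infinity. We may therefore choose \(\beta\in\{1,2,4\}\) so that

\[
h(\beta g(x)),\qquad g(x),\qquad xg'(x)
\]

are independent. Take \(z^*=(1,1,\beta,1)\). Then \(\psi_j=\psi(x_j)\), where

\[
\psi(x)=\big(g_\infty,\ g(\beta y),\ yg'(\beta y),\ \beta g'(\beta y)\,xg'(x)\big),\qquad y=g(x).
\]

The four components are independent on \((0,\infty)\). To see this, extend a linear relation to \(\mathbb R\) by analyticity, put \(x=0\) to eliminate the first component, and divide by \(g'(\beta y)\).

Choose \(x_1,\dots,x_4>0\) so that \(\psi_1,\dots,\psi_4\) form a basis. For \(x_0\in(0,1]\), write \(\psi_0=\sum_{j\ge1}r_j\psi_j\) and put \(r_0=-1\). These coefficients are bounded as \(x_0\to0\). We can therefore fix \(x_0\) so small that, at \(z^*\),

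\[
y_0<\min\{1,y_1,\dots,y_4\},\qquad\sum_{j\ge1}|r_j|(y_0/y_j)^\alpha<\tfrac12.
\]

For \(z\) near \(z^*\) and large \(v\), assumption (B) gives

\[
y_jg'(vy_j)\le(y_0/y_j)^\alpha y_0g'(vy_0),\qquad g'(vy_0)\ge g'(v).
\]

So (9) yields \(A_v\le-\frac\kappa2w_1y_0g'(v)\), which is (b). Part (c) holds because \(g'>0\) and the arguments are bounded. ∎

**Lemma 3.2.** Let \(\delta=1/(4\max\{1,\sup g'\})\). There is \(c_0>0\) such that, for \(z\in Z_0\), \(v\ge\bar v\) and all \(q\), we have \(qB_q\ge0\) and

\[
\|B_z\|\le C,\qquad0\le B_v\le C\min\{1,vq^2\}, \tag{10}
\]
\[
|B_q|\ge c_0v^2|q|\qquad\text{if }v|q|\le\delta, \tag{11}
\]
\[
|B_q|\ge c_0\big(g'(q)+g'(2q)\big)>0\qquad\text{if }v|q|\ge\delta. \tag{12}
\]

*Proof.* With \(y=g(t)\) and \(S=S(y)\),

\[
D'(t)=\Phi(S)S'(y)g'(t),\qquad D_v(t)=\Phi(S)\,w_1yg'(vy), \tag{13}
\]

where \(S'(y)=w_1vg'(vy)+w_2bg'(by)\). By Lemma 3.1(c), \(S'(y)\ge c\), and \(\Phi(S)\) has the sign of \(t\). Hence the two summands of \(B\) never cancel in \(B_q\) or \(B_v\). The bounds (10) follow from (A1) and \(|\Phi(S)|\le C|S|\le Cv|t|\).

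Since \(g'\ge c\) on \([-1/2,1/2]\), we have \(|g(t)|\ge c\min\{|t|,1\}\). Applying this to each layer gives

\[
|\Phi(S)|\ge c\min\{v|t|,1\}. \tag{14}
\]

If \(v|t|\le\delta\), then \(|vy|\le1/4\), so \(S'(y)\ge cv\) and \(g'(t)\ge c\). This proves (11). If \(v|t|\ge\delta\), then \(|D'(t)|\ge cg'(t)\), which gives the first inequality in (12).

Strict positivity needs checking only in Case 1. If \(t\) is at distance at least \(1/10\) from every root of \(P\), then \(|P(t)|\ge7!/10>1\). So every zero of \(g'\) lies within \(1/10\) of an odd integer, and \(q\) and \(2q\) cannot both be zeros. ∎

The next lemma places no restriction on \(q\). It therefore applies however strongly \(q\) oscillates.

**Lemma 3.3.** There are a compact neighborhood \(Z\subset Z_0\) of \(z^*\), a number \(v_0\ge\bar v\), an integer \(N\) and \(\eta_0>0\) such that, for \(\eta<\eta_0\), every admissible step from

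\[
\mathcal R=\{\theta:\ z\in Z,\ v\ge v_0\}
\]

stays in \(\mathcal R\) and has \(|\Delta v|\le1\).

*Proof.* Put \(F=A^\infty-A^\infty(z^*)\). Choose \(\lambda>0\) with \(2\lambda<\min_{\partial Z_0}F\), and let \(Z=\{z\in Z_0:F\le2\lambda\}\). On the shell \(\Sigma=\{z\in Z:F\ge\lambda\}\), we have \(\|\nabla F\|\ge\mu\) for some \(\mu>0\).

Put \(\vartheta=(1-s_0)/4\). Choose \(v_0\) so that \(\|A_z-\nabla F\|\le\vartheta\mu/2\) on \(Z_0\) for \(v\ge v_0\). By Lemma 3.1(b) and (10), we can then choose \(N\) so large that

\[
\|B_z\|\le N\vartheta\mu/2\ \text{ on }\mathcal R,\qquad E_v<0\ \text{ on }\mathcal R\cap\{v\le v_0+1\}.
\]

The derivatives \(E_z\) and \(E_v\) are bounded on \(\mathcal R\), so \(\|\Delta z\|+|\Delta v|\le C\eta\). For small \(\eta\) this gives \(|\Delta v|\le1\), and hence \(v+\Delta v\ge v_0\). It also gives \(z+\Delta z\in Z_0\), with \(F(z+\Delta z)\le2\lambda\) whenever \(F(z)\le\lambda\).

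Finally, let \(z\in\Sigma\). Then \(\|E_z-N\nabla F\|\le N\vartheta\|\nabla F\|\), and (8) gives

\[
\nabla F\cdot\Delta z\le-\eta N\big[1-\vartheta-s_0(1+\vartheta)\big]\|\nabla F\|^2\le-2\eta N\vartheta\mu^2.
\]

The Taylor remainder is \(O(\eta^2)\), so \(F\) decreases when \(\eta\) is small. ∎

The training set is now fixed. We shall reduce \(\eta_0\) when necessary.

**Lemma 3.4.** Suppose that a sequence of admissible steps starts in \(\mathcal R\), that \(\eta<\eta_0\), and that \(q^k\ne0\) for all \(k\). Then

\[
\limsup_{k\to\infty}|E_q(\theta^k)|^2\ge c\,\gamma(\eta),\qquad
\gamma(\eta)=\min_{v_0\le t\le C_*/\sqrt\eta}t^3g'(t).
\]

*Proof.* Put \(v_*=\sqrt{3/((1-s_0)c_0\eta)}\). We may assume \(\eta\le1/8\) and \(v_*\ge v_0\). Choose \(C_*\), independent of \(\eta\), with \(v_*+1\le C_*/\sqrt\eta\).

Suppose that \(|E_q(\theta^k)|\le\Gamma\) for all large \(k\), where \(\Gamma^2=c_1\gamma(\eta)\). Since \(\gamma(\eta)\le v_0^3g'(v_0)\), a small constant \(c_1\) makes \(\Gamma\) smaller than both \(1\) and \(c_0\min_{|t|\le1/2}g'(t)\). By (12), every late iterate then satisfies

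\[
\text{either}\quad|q|<\delta/v\le1/8\qquad\text{or}\quad|q|>1/2.
\]

As \(|\Delta q|\le2\eta\Gamma\le1/4\), the same alternative holds for all large \(k\).

In the second alternative, \(q\) keeps its sign and \(|q|\) decreases. It therefore stays in a compact interval, on which (12) bounds the decrease per step away from zero. This is impossible.

So the first alternative holds, and (11) gives \(|q|\le\Gamma/(c_0v^2)\). If \(c_1\) is small enough, Lemma 3.1(b) and (10) give

\[
E_v\le-cg'(v)+C\Gamma^2v^{-3}\le-\tfrac c2g'(v)\qquad(v_0\le v\le v_*+1).
\]

While \(v\) is in this interval, it increases at each step by an amount bounded away from zero. Since \(|\Delta v|\le1\), it follows that \(v^k\ge v_*\) for all large \(k\). But then

\[
|\Delta q^{k+1}|\ge(1-s_0)\eta c_0v_*^2|q^k|=3|q^k|.
\]

Hence \(|q^{k+1}|\ge2|q^k|>0\) for all large \(k\), contradicting \(|q^k|\le1/8\). ∎

**Lemma 3.5.** Fix \(s\) and initial weights with \(q^1\ne0\). For all but countably many \(\eta>0\), iteration (2) has \(q^k\ne0\) for every \(k\).

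*Proof.* Call a function of \(\eta>0\) *tame* if there is a finite family of real analytic functions on \(\mathbb R\) such that, at each \(\eta\), it agrees with one of them.

Sums and products of tame functions are tame. So are their compositions with \(g\) and \(g'\). In Case 1 this holds because \(g\) has finitely many pieces, each of them a constant or a primitive of a rational function without real poles.

An analytic vector function \(X\) on \(\mathbb R\) can be written as \(X=fe\), with \(f,e\) analytic and \(\|e\|=1\). This is trivial if \(X\equiv0\). Otherwise, near any point \(\eta'\), divide by the largest power of \(\eta-\eta'\) common to all components and normalize. These local choices of \(e\) differ only by sign, so they can be joined along the line.

Thus \(\|X\|=\pm f\), and the normalized vector in (2) is one of \(e,-e,0\). Norms and normalizations therefore preserve tameness.

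By induction, \(\theta^k=\theta^1+\eta X_k(\eta)\) with \(X_k\) tame. Hence \(q^k\) always agrees with one of finitely many analytic functions that equal \(q^1\ne0\) at \(\eta=0\). Each of these has countably many zeros. ∎

### 3.3. Proof of Theorems

**Proof of Theorems 2.1 and 2.2.** Let

\[
\Theta=\{\theta:\ z\in\operatorname{int}Z,\ v>v_0,\ q\ne0\},
\]

with the restriction on \(p\) in Case 1. Lemma 3.3 gives (4). Lemmas 3.4 and 3.5 give (6) in Case 2. They give (5) in Case 1, because \(t^3g_\varepsilon'(t)\) is bounded away from zero on \([8,\infty)\). ∎

**Remark 3.1.** Replacing the numerator \(\max\{P^2-\varepsilon,0\}\) in (3) by \(P^2\) gives an analytic, strictly increasing activation. The same proof then yields (4) and (5), provided that the initial value of \(p\) is exactly \(1\).

**Proof of Theorem 2.3.** Here \(\delta=1/4\). By (9) and Lemma 3.1(b),

\[
-Cv^{-2}\le NA_v\le-cv^{-2}\qquad\text{on }\mathcal R. \tag{15}
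\]

Put \(\Gamma=c_2\eta^{-1/4}\), where \(c_2\in(0,1/8]\) is fixed below. Call a trajectory in \(\mathcal R\) *quiet* if \(|E_q(\theta^k)|\le\Gamma\) for all large \(k\). We show that, for small \(\eta\), the initial points of quiet trajectories form a null set. Steps 1–3 concern the late iterates of one quiet trajectory.

*Step 1: \(v\) becomes large.* Each step moves \(q\) in the direction of zero by at most \(2\eta\Gamma\). So the interval \(|q|\le2\eta\Gamma\) is never left once it is entered. Outside it, \(|q|\) decreases by amounts bounded away from zero, by (11) and (12). Eventually, therefore,

\[
|q|\le2\eta\Gamma=2c_2\eta^{3/4}. \tag{16}
\]

Call a step *inner* if it starts with \(v|q|\le\delta\), and *outer* otherwise. At an inner step, (11) and (16) give

\[
q^2\le\Big(\frac{\Gamma}{c_0v^2}\Big)^{3/2}(2\eta\Gamma)^{1/2}\le Cc_2^2v^{-3}.
\]

Thus \(B_v\le Cc_2^2v^{-2}\). By (15), we can fix \(c_2\) so small that

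\[
c\eta v^{-2}\le\Delta v\le C\eta v^{-2}\qquad\text{at inner steps}. \tag{17}
\]

By (16), every late step with \(v\le\eta^{-3/4}\) is inner. Since \(|\Delta v|\le1\), all sufficiently late iterates have \(v\ge\frac12\eta^{-3/4}\).

*Step 2: most steps are inner.* At an outer step, \(y=g(q)\) satisfies \(|y|\ge|q|/2\) and \(g'(vy)\ge1/(17v^2q^2)\). By (13), (14) and (16),

\[
B_v\ge\frac{c}{v^2|q|}\ge c\eta^{-3/4}v^{-2}.
\]

For small \(\eta\), (15) now gives \(\Delta v\le-c\eta^{1/4}v^{-2}\).

So \(v^3\) falls by at least \(c\eta^{1/4}\) at an outer step. By (17), it rises by at most \(C\eta\) at an inner step. For small \(\eta\), the first bound is at least three times the second. Since \(v^3\) stays positive, at least half of the \(K\) steps following a fixed late iterate are inner, for all large \(K\).

*Step 3: volume expansion.* Every weightwise step applies one of at most \(3^6\) maps

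\[
T_\Lambda(\theta)=\theta-\eta\Lambda\nabla E(\theta),
\]

where \(\Lambda\) is diagonal with entries in \(\{1-s,1,1+s\}\). We estimate their Jacobians. Put \(\omega=(z,v)\).

First, \(\|E_{\omega\omega}\|\le C\) on \(\mathcal R\). Indeed, factors of \(v\) arise only when \(A\) is differentiated in \(p\). They are harmless because \(y_j\ge c\), so that \(vg'(vy_j)\) and \(v^2g''(vy_j)\) are bounded.

Second, the arctangent satisfies \(|tg'(t)|\le|g(t)|\) and \(|tg''(t)|\le2g'(t)\). For fixed \(y\), these inequalities give

\[
\|\nabla_\omega S\|\le C|S|,\qquad\|\nabla_\omega S'\|\le CS'.
\]

Since \(|\Phi(S)|\ge c|S|\), formula (13) yields \(\|\nabla_\omega D'(t)\|\le C|D'(t)|\). Hence \(\|E_{q\omega}\|\le C|E_q|\le C\Gamma\).

Third, \(E_{qq}=D''(q)+4D''(2q)\), where

\[
D''(t)=\Phi'(S)S'(y)^2g'(t)^2+\Phi(S)\big[S''(y)g'(t)^2+S'(y)g''(t)\big]. \tag{18}
\]

At an inner step, \(v|q|\le\Gamma/(c_0v)\le C\eta^{1/2}\). For \(t=q,2q\), we then have \(S=O(\eta^{1/2})\), \(\Phi'(S)\ge1/2\) and \(S'(y)\ge cv\). The bracket in (18) is \(O(v^2)\). Thus \(E_{qq}\ge cv^2\ge c\eta^{-3/2}\).

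At an outer step, \(|\Phi(S)|\ge c\), so the first term of (18) is at most \(CD'(t)^2\le C\Gamma^2\). The second term is nonpositive, because \(S''(y)\) and \(g''(t)\) have the sign opposite to that of \(t\). Thus \(E_{qq}\le C\eta^{-1/2}\).

The Schur complement formula gives

\[
\det T_\Lambda'=(1+O(\eta))\big(1-\eta\Lambda_{qq}E_{qq}+O(\eta^2\Gamma^2)\big).
\]

For small \(\eta\), its absolute value is at least \(c\eta^{-1/2}\) at inner steps and at least \(1/2\) at outer steps. By Step 2, the composition \(T\) of the \(K\) maps following a fixed late iterate \(\theta\) satisfies

\[
|\det T'(\theta)|\ge(c_3\eta^{-1/4})^K,\qquad\|T(\theta)\|\le2K \tag{19}
\]

for all large \(K\), where \(c_3>0\) is a constant. The second inequality holds because \(z\) and \(q\) stay bounded and \(|\Delta v|\le1\).

*Step 4: the null set.* We use two standard facts [11]. The arctangent is definable in the o-minimal structure \(\mathbb R_{\mathrm{an}}\). In an o-minimal structure, the members of a definable family of sets have a uniformly bounded number of connected components.

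Apply these facts to the fibers \(T_\Lambda^{-1}(\theta')\), with \(\eta,\Lambda,\theta'\) as parameters. A preimage with nonzero Jacobian is isolated in its fiber. So each fiber has at most \(M\) such points, where \(M\) is independent of the parameters. For a composition of \(K\) maps the bound is \(M^K\).

Let \(X_K\) be the set of points of \(\mathbb R^6\) at which (19) holds for some composition of \(K\) maps \(T_\Lambda\). The area formula gives

\[
\operatorname{vol}(X_K)\le CK^6\big(3^6M\eta^{1/4}/c_3\big)^K.
\]

For small \(\eta\), this tends to zero as \(K\to\infty\). Hence \(X=\bigcup_{K_0}\bigcap_{K\ge K_0}X_K\) is null. By Step 3, every quiet trajectory meets \(X\).

We finish by pulling back a null set, as is usual in proofs of saddle avoidance [12]. The network output is \(O(\|\theta\|^3)\) near the origin, so \(\nabla^2E(0)=0\). The analytic function \(\det T_\Lambda'\) therefore equals \(1\) at the origin, and vanishes only on a null set. By the inverse function theorem, preimages of null sets under \(T_\Lambda\) are null. There are countably many finite compositions, so the initial points of quiet trajectories form a null set. This proves (7). ∎

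**Proof of Corollary 2.4.** (a) Take the example for \(\tanh\) with \(s_0=1/3\), and write \(V=(V_1,V_2)^T\). The logistic function is \(\frac12(1+\tanh(t/2))\). Replace each sample \((\xi,O)\) by the two samples \((\pm\xi,\frac12(1\pm O))\).

Index the first hidden layer of the logistic network by \(i=\pm1\). Index the second by \((a,j)\), with \(a=1,2\) and \(j=\pm1\). Consider weights of the form

\[
\tilde U_i=2iU,\qquad\tilde V_{(a,j),i}=2ijV_a,\qquad\tilde w_{(a,j)}=2jw_a. \tag{20}
\]

If the successive layers of the \(\tanh\) network output \(y\), \(h_a\) and \(\zeta\), those of the logistic network output \(\frac12(1+iy)\), \(\frac12(1+jh_a)\) and \(\frac12(1+\zeta)\). The back-propagated errors have opposite signs on paired samples, so the constant halves cancel in the gradient. The chain rule gives

\[
\tilde E_{\tilde U_i}=\frac i8E_U,\qquad
\tilde E_{\tilde V_{(a,j),i}}=\frac{ij}{16}E_{V_a},\qquad
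\tilde E_{\tilde w_{(a,j)}}=\frac j8E_{w_a}.
\]

Standard BP therefore preserves the form (20). It updates \(U,V,w\) with learning rates \(\eta/16,\eta/32,\eta/16\), respectively. These steps satisfy (8) with learning rate \(3\eta/64\) and \(s_0=1/3\). Lemmas 3.3 and 3.4 apply, and the proof of Lemma 3.5 is unchanged. Finally, \(\|\tilde w\|=\sqrt8\,\|w\|<6\).

(b) Insert \(r\) layers and include their weights in \(z\), so that \(d=r+4\). Take \(z^*=(1,\dots,1)\). The argument of \(S\) is now the output \(Y(t)\) of a chain of neurons, in place of \(g(t)\).

Let \(g^{[i]}\) be the \(i\)-fold iterate of \(\tanh\), with \(g^{[0]}(x)=x\), and put \(H_i=g^{[i]}/(g^{[i]})'\). The components of \(\psi(x)\) are \(1\) and \((g^{[r+2]})'H_i\), for \(0\le i\le r+2\).

We claim that the \(H_i\) are independent. Since \(g'(x)H_i(x)=H_{i-1}(g(x))\), a relation \(\sum_ia_iH_i=0\) gives

\[
a_0(1-y^2)\operatorname{artanh}y+\sum_{i\ge1}a_iH_{i-1}(y)=0\qquad(|y|<1).
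\]

Only the first function has an unbounded derivative as \(y\to1\). So \(a_0=0\), and induction proves the claim. All \(H_i\) vanish at zero, so the components of \(\psi\) are independent. The rest of the proof of Lemma 3.1 applies with \(y_j=Y(px_j)\).

For \(z\in Z_0\), the function \(Y\) is odd and satisfies \(cg'\le Y'\le Cg'\). Its derivatives in the inserted weights are bounded by \(C|Y|\). Since \(vYg'(vY)\) is bounded, \(B_z\) is still bounded, and the other estimates of Lemma 3.2 follow as before. Lemmas 3.3–3.5 then apply without change. ∎

## 4. Conclusion

A bound on the output weights ensures weak convergence of BP at small constant learning rates for one hidden layer, but not for two. In particular, the weak convergence theorem of [3] needs a further hypothesis, such as a bound on the middle layer that is independent of the learning rate. Without one, the gradient can return infinitely often to size at least \(c\eta^{-1/4}\).

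Our results concern the gradient, and do not decide whether the error values converge. For the neuronwise algorithm with \(s>0\), we used a perturbed arctangent. Whether that case also fails for the unmodified \(\tanh\) or \(\arctan\) is left for future work.
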